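# Iterative Bayes estimate is trapped by a curved boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the iterative Bayesian method in which the mean and covariance of a normal prior are repeatedly replaced with those of the posterior. For the unrestricted normal model the limit is the MLE, whatever the hyperparameters are. We prove that this fails in every dimension $d\ge 2$ when the parameter is restricted to a convex body with curved boundary, even for strongly log-concave likelihoods. Apart from a degenerate case, the iterative limits are dense in the whole boundary. New data do not remove the failure: for a restricted normal mean, assumed density filtering is inconsistent from every initial prior, unless the body is a ball centred at the true mean. For smooth strongly log-concave likelihoods the same mechanism forces $\exp(c\kappa^{1/4})$ iterations in a two-dimensional problem with condition number of order $\kappa$.

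## 1. Introduction

Let $L(\theta)$, $\theta\in\mathbb R^d$, be the likelihood of one sample. The classical estimate of $\theta$ is the MLE $\hat\theta$. The Bayes estimate for quadratic loss is the posterior mean, which depends on hyperparameters that a single sample can hardly determine.

Sun (2012) proposed to remove this dependence by feeding the Bayes estimate back into the prior. When the expectation of a conjugate prior is replaced, Sun found that the binomial, Poisson, exponential and normal models all lead to the MLE, regardless of the remaining hyperparameter. Without conjugacy the remaining hyperparameter matters. For a normal prior with fixed covariance $\Sigma$, a fixed point maximizes the convolution of $L$ with $\mathcal N(0,\Sigma)$, and so it usually depends on $\Sigma$. To be free of all hyperparameters one has to replace the covariance as well:

$$\pi_m=\mathcal N(\mu_m,\Sigma_m),\qquad \tilde\pi_m\propto \pi_m L,\qquad \mu_{m+1}=E_{\tilde\pi_m}\theta,\qquad \Sigma_{m+1}=\operatorname{Cov}_{\tilde\pi_m}\theta. \tag{1}$$

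For an unrestricted normal mean, (1) again leads to the MLE. This suggests the following question.

*If the likelihood is strongly log-concave, so that it has only one local maximum, does the iteration forget its hyperparameters and find that maximum?*

Iteration (1) has been studied under other names. It is the normal approximation to data cloning (Lele et al., 2007), and it is the mean-field form of consensus-based sampling in optimization mode, with memory parameter zero. For the latter, Carrillo et al. (2022) treated strongly convex $-\log L$ with bounded Hessian. They proved convergence to $\hat\theta$ in the quadratic and one-dimensional cases, and showed in general that a limit of $\mu_m$ must be $\hat\theta$. Andrieu et al. (2024) allowed nonsmooth likelihoods, but prescribed the variances in advance. With a new observation at each step, (1) is Bayesian on-line learning, or assumed density filtering (Opper, 1998; Minka, 2001).

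Some related failures are known. Simon (2010) cautioned that feeding truncated moments back into a Kalman filter uses the constraint repeatedly. Normal search distributions updated by truncation selection can collapse too early, even on a line (Grahl et al., 2005). The affine scaling method can converge to a non-optimal point of a semidefinite program (Muramatsu, 1998). To our knowledge, neither convergence of (1) to a wrong point for a strongly log-concave likelihood nor a superpolynomial lower bound on its running time has been proved before. The failure found here is caused by curvature and is absent in dimension one.

The paper is organized as follows. Section 2 gives the basic identities. Section 3 answers the question in the negative and describes the iterative limits for a restricted parameter. Section 4 shows that assumed density filtering is inconsistent. Section 5 gives the lower bound for smooth likelihoods, and Section 6 is a discussion. Theorems 1 and 2 are proved in the Appendix.

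## 2. Iterative Bayesian approach with normal priors

Let $L=e^{-f}1_K$, where $K$ is $\mathbb R^d$ or a convex body (a compact convex set with interior points). We assume that $f$ is $C^3$ near $K$, and that on $K$ its third derivatives are bounded by $\Lambda$ and $\nabla^2f\succeq\alpha I$ for some $\alpha>0$. The initial covariance is positive definite. Write

$$P_m=\Sigma_m^{-1},\qquad p_m=\operatorname{tr}P_m,\qquad \Delta_m=P_{m+1}-P_m,\qquad g_m=P_m(\mu_{m+1}-\mu_m).$$

The letters $c,C$ denote positive constants that may change from line to line. We use three standard facts.

- **(F1)** If $V-\frac12\theta^TQ\theta$ is convex and $Q\succ0$, the density $e^{-V}$ has covariance $\preceq Q^{-1}$ (Brascamp and Lieb, 1976). If also $V\in C^2(\mathbb R^d)$ and $\nabla^2V\preceq Q'$, the covariance is $\succeq Q'^{-1}$, by the Cramér–Rao inequality.
- **(F2)** Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).
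- **(F3)** A log-concave density on $\mathbb R$ with mean 0 and variance 1 is at most 1, and its third absolute moment is at most an absolute constant (Lovász and Vempala, 2007).

From (F1),

$$\Delta_m\succeq\alpha I, \tag{2}$$

so $\Sigma_m$ decreases to 0.

Let $Z(\mu,\Sigma)=\int L\,d\mathcal N(\mu,\Sigma)$ and $Z_m=Z(\mu_m,\Sigma_m)$. Then $g_m=\nabla_\mu\log Z(\mu_m,\Sigma_m)$. Let $E$ denote expectation under $\tilde\pi_m$. Among normal densities $\pi$, the quantity $E\log\pi$ is largest at $\pi_{m+1}$. Jensen's inequality and comparison with $\mathcal N(\mu_{m+1},\Sigma_m)$ give the usual EM inequality (Dempster et al., 1977):

$$\log Z_{m+1}-\log Z_m\ \ge\ E\log\frac{\pi_{m+1}}{\pi_m}\ \ge\ \tfrac12\, g_m^T\Sigma_mg_m. \tag{3}$$

Thus $Z_m$ increases to a finite limit. The means $\mu_m$ are bounded because $L$ vanishes at infinity.

Suppose $\sum 1/p_m=\infty$. Then (3) forces $g_m\to0$ along a subsequence. By (F2),

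$$\log Z(\theta,\Sigma_m)\le\log Z_m+g_m\cdot(\theta-\mu_m).$$

Hence $\lim Z_m\ge L(\theta)$ for every interior point $\theta$ of $K$, and so $\lim Z_m=L(\hat\theta)$. Since $L$ is upper semicontinuous, every limit point of $\mu_m$ maximizes $L$. This proves an elementary criterion.

**Proposition 1.** *If $\sum_m 1/p_m=\infty$, then $\mu_m\to\hat\theta$.*

**Remark.** A lower bound on the variances

Choose $v>0$ with $\Sigma_0\succeq vI$. At each step, raise all eigenvalues of $\Sigma_m$ that are below $v/(m+1)$ to that value. By Hadamard's inequality in an eigenbasis of the posterior covariance, the new prior maximizes $E\log\pi$ subject to this lower bound. The preceding covariance also satisfies the bound, so (3) still holds, and $\Sigma_m\to0$ by (F1). The argument above shows that this modified iteration always converges to $\hat\theta$. Andrieu et al. (2024) use non-summable variances for the same purpose.

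We now return to (1) and examine one step. Write $\mu,\Sigma,P,p$ for the quantities with index $m+1$, and put

$$r(\theta)=\big((\theta-\mu)^TP(\theta-\mu)\big)^{1/2}.$$

Let $\nu$ be the inner unit normal of $\partial K$. Let $\rho$ be surface measure on $\partial K$ multiplied by $\tilde\pi_m$, with $\rho=0$ if $K=\mathbb R^d$. Inside $K$ we have $\nabla\tilde\pi_m=-[P_m(\theta-\mu_m)+\nabla f]\tilde\pi_m$. Integration by parts against $1$ and $\theta-\mu$ gives

$$g_m=\int\nu\,d\rho-E\nabla f,\qquad \Delta_m\Sigma=\int\nu\,(\mu-\theta)^T d\rho+E\big[\nabla f\,(\theta-\mu)^T\big]. \tag{4}$$

We have $|\theta-\mu|^2\le\|\Sigma\|r^2$ and $|P(\theta-\mu)|\le\sqrt p\,r$. Also $Er^3\le C$ by (F2) and (F3). Taylor's formula therefore yields, with $C$ depending only on $d$,

$$|E\nabla f-\nabla f(\mu)|\le C\Lambda\|\Sigma\|,\qquad \big\|E[\nabla f\,(\theta-\mu)^T]P-\nabla^2f(\mu)\big\|\le C\Lambda\|\Sigma\|\sqrt p. \tag{5}$$

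For every $\zeta$,

$$P_{j+1}(\zeta-\mu_{j+1})-P_j(\zeta-\mu_j)=\Delta_j(\zeta-\mu_{j+1})-g_j.$$

Summing over $j<m$ and taking $\zeta=\mu_m$, we obtain an exact relation between the present estimate and all earlier ones:

$$P_0(\mu_m-\mu_0)+\sum_{j<m}\big[\Delta_j(\mu_m-\mu_{j+1})-g_j\big]=0. \tag{6}$$

We shall deduce from (6) that $\mu_m$ is close to its own past in weighted mean square. The next lemma turns this into a bound on the distance travelled.

**Lemma 1.** *Let $y_0,\dots,y_M\in\mathbb R^d$ have weights $w_0>0$ and $w_1,\dots,w_M\ge0$. Put $s_m=w_0+\dots+w_m$, and suppose $s_{m+1}\le Bs_m$ with $B\ge1$. If $\eta$ is positive and nonincreasing and*

$$\sum_{j\le m}w_j|y_m-y_j|^2\le s_m\,\eta(s_m)^2\qquad(0\le m\le M), \tag{7}$$

*then for $k\le l\le M$,*

$$|y_l-y_k|\le(1+\sqrt{2B})\sum_{i\ge0:\ 2^is_k\le s_l}\eta(2^is_k).$$

**Proof.** Minkowski's inequality with weights $w_0,\dots,w_k$ gives

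$$\sqrt{s_k}\,|y_l-y_k|\le\sqrt{s_l}\,\eta(s_l)+\sqrt{s_k}\,\eta(s_k).$$

So $|y_l-y_k|\le(1+\sqrt{2B})\eta(s_k)$ whenever $s_l\le2Bs_k$. In general, let $k_0=k$ and let $k_{i+1}$ be the first index at which $s\ge2s_{k_i}$. Then $s_{k_i}\ge2^is_k$ and $s_{k_{i+1}}\le2Bs_{k_i}$. Add the bounds over these blocks, ending the last block at $l$. ∎

## 3. Unique sample from a restricted model

Let $K$ be a convex body. Our assumptions cover any minimal exponential family whose natural parameter is restricted to a convex body in the interior of its domain. They also cover $d$ coins, each tossed once, whose success probabilities lie in $K\subset(0,1)^d$.

Call $z\in\partial K$ a *curved point* if, near $z$, the boundary is $C^2$ with positive principal curvatures. Call $z$ *exceptional* if $-\nabla f(z)$ is a nonnegative multiple of $\nu(z)$.

**Theorem 1.** **(1).** *Let $d\ge2$, and let $z$ be a curved point that is not exceptional. For every $\epsilon>0$ there is a nonempty open set of hyperparameters $(\mu_0,\Sigma_0)$ for which $\mu_m$ converges to a point of $\partial K$ within $\epsilon$ of $z$.*

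**(2).** *Suppose $d\ge2$, every boundary point is curved, and $f$ is not constant on any nonempty open subset of $\partial K$. Then the closure of the set of iterative limits, taken over all hyperparameters for which the limit exists, is*

$$\partial K\cup\{\hat\theta\}.$$

*If $d=1$, then $\mu_m\to\hat\theta$ for all hyperparameters.*

**(3).** *Let $d\ge2$ and $f(\theta)=\frac12|\theta-x|^2$ with $x\notin K$. Let $\mu_0$ be an interior point of $K$, and suppose the segment from $\mu_0$ to $x$ leaves $K$ at a curved point $z$. If $\Sigma_0=I/N$ and $N$ is large enough, then $\mu_m$ converges and*

$$\Big|\lim_{m\to\infty}\mu_m-z\Big|\le CN^{-1/10},$$

*where $C$ depends only on $K$, $x$ and $\mu_0$.*

Parts (1) and (2) apply even when the MLE is in the interior of $K$. In part (3), the MLE is the point of $K$ nearest to $x$, whereas the iteration stops near the place where it first meets the boundary. Table 1 gives an example.

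Table 1: The point $z$ of Theorem 1(3) for the unit disc and $x=(2,0)$

| $\mu_0$ | $(0,0)$ | $(0,0.3)$ | $(0,0.6)$ | $(0,0.9)$ |
|---|---|---|---|---|
| iterative limit as $N\to\infty$ | $(1,0)$ | $(0.988,0.152)$ | $(0.949,0.315)$ | $(0.858,0.514)$ |
| MLE | $(1,0)$ | $(1,0)$ | $(1,0)$ | $(1,0)$ |

The idea of the proof is as follows. The precision contributed by the boundary is nearly a multiple of $nn^T$, where $n$ is the local normal. On a curved boundary, every later estimate lies inside the earlier tangent plane by an amount quadratic in the distance travelled. In a suitable direction, the terms of (6) therefore all have the same sign, up to errors of total size $O(p_m^{4/5})$. The total weight is of order $p_m$, so Lemma 1 gives a convergent geometric series.

## 4. Independent samples from a restricted normal model

One might attribute Theorem 1 to the repeated use of one sample. Suppose instead that $X_0,X_1,\dots$ are independent $\mathcal N(\theta^*,I)$ observations with $\theta^*\in K$, and that step $m$ of (1) uses

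$$L_m(\theta)=\exp\big(-\tfrac12|X_m-\theta|^2\big)\,1_K(\theta).$$

This is assumed density filtering with each posterior computed on the parameter space $K$. Equivalently, it is a Kalman filter for a constant state with the truncated moments fed back. The model is correctly specified, and the exact posterior mean is consistent for every normal prior.

**Theorem 2.** *Let $d\ge2$, and let $z$ be a curved point such that $\theta^*\notin\{z+t\nu(z):t\ge0\}$. Given $\epsilon>0$, consider the event that $\mu_m$ converges to a point within $\epsilon$ of $z$.*

**(1).** *This event has positive probability for every initial prior $\mathcal N(\mu_0,\Sigma_0)$.*

**(2).** *It has probability at least $1-\epsilon$ for a nonempty open set of initial priors.*

*In particular, if every boundary point is curved and $K$ is not a ball centred at $\theta^*$, then $\mu_m$ fails to converge to $\theta^*$ in probability, for every initial prior.*

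The proof, given in the Appendix, shows that one outlying observation is enough to put the filter into the trap.

## 5. Unique sample from a smooth model

Now let $K=\mathbb R^2$, and replace the boundary with a smooth penalty. Fix a smooth function $\varphi$ that vanishes on $(-\infty,0]$, with $\varphi''$ nondecreasing and equal to 1 on $[1,\infty)$. Then $0\le\varphi'(t)\le t\varphi''(t)$ for $t\ge0$. For large $\kappa$ take

$$f(\theta)=\tfrac12|\theta-x|^2+U(\theta),\qquad U(\theta)=\varphi\big(\sqrt\kappa\,(|\theta|-1)\big), \tag{8}$$

with

$$x=(2,2),\qquad \mu_0=z=(1,0),\qquad \Sigma_0=I/N,\qquad N=\kappa^5.$$

Constants in this section depend only on $\varphi$.

For $|\theta|\ge1$ put $u=\theta/|\theta|$, $w=\kappa\varphi''$ and $a=\sqrt\kappa\,\varphi'$, where the derivatives are evaluated at $\sqrt\kappa(|\theta|-1)$. Put $w=0$ inside the disc. Then

$$\nabla U=au,\qquad \nabla^2U=w\,uu^T+\frac a{|\theta|}(I-uu^T),\qquad 0\le a\le w(|\theta|-1). \tag{9}$$

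Hence $I\preceq\nabla^2f\preceq(1+\kappa)I$ and $\Lambda\le C\kappa^{3/2}$. By (F1),

$$(N+m)I\preceq P_m\preceq\big(N+(1+\kappa)m\big)I.$$

Proposition 1 shows that $\mu_m\to\hat\theta$. Moreover, (4) and (5) give

$$|g_j+\nabla f(\mu_{j+1})|+\|\Delta_j-\nabla^2f(\mu_{j+1})\|\le C\kappa^2N^{-1/2}=C\kappa^{-1/2}. \tag{10}$$

We have $L\le1$ and $Z_m\ge Z_0\ge c$. Thus $\tilde\pi_m\le C\pi_m$, and $|\mu_{m+1}-\mu_m|\le CN^{-1/2}$. If $|\mu_m|\ge1+(T+1)\kappa^{-1/2}$, Chebyshev's inequality gives $Z_m\le e^{-\varphi(T)}+2\kappa^{-4}$. This is impossible for a large constant $T$, so $|\mu_m|\le1+C\kappa^{-1/2}$ for all $m$. Consequently, whenever $|\mu_j|\ge1$,

$$\mu_j\cdot(\mu_j-\mu_m)=\tfrac12\big(|\mu_j-\mu_m|^2+|\mu_j|^2-|\mu_m|^2\big)\ge\tfrac12|\mu_j-\mu_m|^2-C\kappa^{-1/2}. \tag{11}$$

Suppose $|\mu_j-z|\le\frac12$ for all $j\le m$. Put $w_0=N$ and $w_j=w(\mu_j)$ for $j\ge1$. Take the inner product of (6) with $-z$ and use (10). There are three kinds of terms.

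- By (11), the initial term is at least $w_0\big(\frac12|\mu_m-\mu_0|^2-C\kappa^{-1/2}\big)$.
- At each step the quadratic part of $f$ contributes $z\cdot(x-\mu_m)\ge\frac12$, which absorbs the error in (10).
- By (9) and (11), the penalty at $\mu_j$ contributes at least $w_j\big(c|\mu_m-\mu_j|^2-C\kappa^{-1/2}\big)$. Here we use $z\cdot\mu_j\ge\frac12$.

Their sum is zero, so (7) holds with $y_j=\mu_j$ and the constant function $\eta=C\kappa^{-1/4}$. Since $w_j\le N$, we may take $B=2$, and $s_m\le N(m+1)$. Lemma 1 gives

$$|\mu_m-z|\le C\kappa^{-1/4}\log(m+2).$$

For $m\le\exp(c\kappa^{1/4})$ this is at most $\frac15$. The next step is $O(N^{-1/2})$, so the assumption $|\mu_j-z|\le\frac12$ persists by induction. By symmetry $\hat\theta$ is on the diagonal, and hence $|\hat\theta-z|\ge1/\sqrt2$. We have proved the following.

**Theorem 3.** *There is $c>0$ such that, for all large $\kappa$, the likelihood and prior in (8) satisfy $I\preceq\nabla^2f\preceq(1+\kappa)I$ and $\mu_m\to\hat\theta$, but*

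$$|\mu_m-\hat\theta|>\tfrac12\qquad\text{for all }m\le\exp(c\kappa^{1/4}).$$

The small initial variance does not explain this delay. By strong convexity, the mode of the exact repeated posterior, proportional to $\pi_0L^m$, is within $N|z-\hat\theta|/(N+m)$ of $\hat\theta$. Its mean is within $\sqrt{2/(N+m)}$ of its mode. Exact updating therefore reaches any fixed accuracy in $O(\kappa^5)$ steps.

## 6. Discussion

Independence of hyperparameters holds for the one-dimensional restricted models considered here, but fails in every higher dimension. The prior retains all the precision it has acquired, including precision in directions that are no longer normal to the boundary. A curved boundary can then stop the estimate permanently, and a curved smooth penalty can delay it for a superpolynomial time. For one sample, the lower bound on the variances in Section 2 restores convergence.

Several questions remain open. Theorem 1 uses concentrated initial priors, and we do not know whether the one-sample iteration can fail from a very diffuse prior. Theorem 2 has no such restriction. Our argument needs curvature, so it says nothing about polytopes. We do not claim that the exponents $1/10$ and $1/4$ are sharp.

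## Appendix. Proofs of Theorems 1 and 2

To treat both theorems together, let step $m$ use $f(\theta)-\varepsilon_m\cdot\theta$ in place of $f(\theta)$. We assume that, for a constant $A\ge1$ and all $m$,

$$|\varepsilon_m|\le A(m+1)^{1/2},\qquad \Big|\sum_{j<m}\varepsilon_j\Big|\le Am^{4/5}. \tag{12}$$

In Theorem 1 all $\varepsilon_m$ are zero. Relations (2), (5) and (6) are unchanged, and $\varepsilon_m$ is added to the right side of the first identity in (4). Constants may depend on $K,f,A$, and on $z,e$ when these appear. They do not depend on $m$ or otherwise on the prior.

**1. Estimates for one step.** As before, $\mu,\Sigma,P,p$ have index $m+1$. Let $y$ be a boundary point nearest to $\mu$, and put $h=|\mu-y|$ and $n=(\mu-y)/h$. Then $n=\nu(y)$.

If $y$ is close enough to a curved point $z$, then

$$|\nu(\theta)-n|\le C|\theta-y|\quad(\text{a.e. }\theta\in\partial K),\qquad n\cdot(\zeta-y)\ge c|\zeta-y|^2\quad(\zeta\in K). \tag{13}$$

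Near $y$ these follow from smoothness and positive curvature. The first is trivial for distant $\theta$. The second extends to all of $K$ by applying it to $y+s(\zeta-y)$ for a small fixed $s>0$.

**Lemma 2.** *Assume (12), $\pi_0(K)\ge1/A$ and $P_0\succeq I$. There are numbers $b_m\ge0$ with $\sum_{j<m}b_j\le C\log^3p_m$ such that the following hold for all $m$.*

*(i) $\pi_m(K)\ge c$, $\ |\mu-\mu_m|\le C\|\Sigma_m\|^{1/2}$, $\ p\le Cp_m$, and $h\ge\frac12p^{-1/2}$.*

*(ii) $|g_m+\nabla f(\mu)-\varepsilon_m|\le Cb_m/h$ and $\|\Delta_m-\nabla^2f(\mu)\|\le C\sqrt p\,b_m/h$.*

*(iii) If $\mu$ is in a small fixed neighbourhood of a curved point $z$, then*

$$\|\Delta_m-(\operatorname{tr}\Delta_m)\,nn^T\|\le C(1+p^{3/4}b_m).$$

**Proof.** (i) For a unit vector $v$, consider $\max_{\zeta\in K}v\cdot\zeta-v\cdot\theta$ under the posterior. This variable is nonnegative, and by (F2) and (F3) its density is at most $(v^T\Sigma v)^{-1/2}$. Its mean is therefore at least $\frac12(v^T\Sigma v)^{1/2}$. It follows that

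$$\{r\le\tfrac12\}\subset K,\qquad h\ge\tfrac12(n^T\Sigma n)^{1/2}\ge\tfrac12p^{-1/2}. \tag{14}$$

In particular $\pi_m(K)\ge c$ for every $m$.

Put $\xi=\Sigma_m^{-1/2}(\theta-\mu_m)$. By (2) and (12), $|\varepsilon_m\cdot(\theta-\mu_m)|\le C|\xi|$. Since $f$ is bounded on $K$ and $\pi_m(K)\ge c$,

$$\text{the posterior density of }\xi\text{ is at most }Ce^{-|\xi|^2/4}. \tag{15}$$

Thus $\xi$ has bounded mean. Its one-dimensional marginal densities are bounded, so its covariance is $\succeq cI$. This gives $P\preceq CP_m$ and completes (i).

(ii) Define a measure on $\partial K$ by $d\tau=\nu\cdot(\mu-\theta)\,d\rho$, and put

$$b_m=\|\Sigma\|+\int(1+r)^2d\tau.$$

Every supporting hyperplane is at distance at least $h$ from $\mu$, so $\rho\le\tau/h$. Now (ii) follows from (4), (5), $|P(\theta-\mu)|\le\sqrt p\,r$ and $h\le C$.

We next bound the sum of the $b_m$. Convexity gives $E[(\theta-\mu)\cdot\nabla f]\ge0$. Taking the trace in (4), we get

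$$\tau(\partial K)\le\operatorname{tr}(I-P_m\Sigma)\le\log\det P_{m+1}-\log\det P_m. \tag{16}$$

The divergence theorem for the field $(\theta-\mu)e^r\tilde\pi_m$ gives

$$\int e^r d\tau=E\Big[e^r\Big(d+r-(\theta-\mu)\cdot\big(P_m(\theta-\mu_m)+\nabla f-\varepsilon_m\big)\Big)\Big]\le C.$$

The last inequality follows from (15), because $r\le C(1+|\xi|)$ and the factor multiplying $e^r$ is at most $C(1+|\xi|)^2$ in absolute value.

Considering $r\le4\log p$ and $r>4\log p$ separately shows that $(1+r)^2\le C\log^2p+Ce^r/p^2$. Hence

$$b_m\le\|\Sigma\|+C\tau(\partial K)\log^2p+Cp^{-2}.$$

By (2), $\|\Sigma\|\le C/(m+1)$ and $p\ge c(m+1)$. The right side of (16) telescopes, and $\log\det P_m-\log\det P_0\le d\log p_m$. Therefore $\sum_{j<m}b_j\le C\log^3p_m$.

(iii) For almost every $\theta\in\partial K$, (13) and (14) give

$$|\nu(\theta)-n|^2\le C\,n\cdot(\theta-y)=C\big(h+n\cdot(\theta-\mu)\big)\le Ch(1+r).$$

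Let $W=\Delta_m-\nabla^2f(\mu)$, and let $v$ be a unit vector orthogonal to $n$. Then $|v\cdot\nu|\le|\nu-n|$, so (4) and (5) yield

$$|v^TW|\le C\sqrt{hp}\int(1+r)^2d\rho+C\sqrt p\,\|\Sigma\|\le C\sqrt{p/h}\;b_m\le Cp^{3/4}b_m.$$

Since $W$ is symmetric, $\|W-(\operatorname{tr}W)nn^T\|\le Cp^{3/4}b_m$. Finally, $\nabla^2f$ is bounded on $K$. ∎

**2. The trap.**

**Lemma 3.** *Let $z$ be a curved point, and let $e$ be a unit vector with $e\cdot\nu(z)>0$ and $e\cdot\nabla f(z)>0$. Given $A$, there are $N_0$ and $C$ with the following property. Suppose $N\ge N_0$, (12) holds, and*

$$\begin{gathered}\pi_0(K)>1/A,\qquad \|\Sigma_0\|<AN^{-1/2},\qquad \|P_0\|<AN,\\ |\mu_0-z|<AN^{-1/5},\qquad |P_0e-N\nu(z)|<AN^{4/5}.\end{gathered} \tag{17}$$

*Then $\mu_m$ converges, and $|\mu_m-z|\le CN^{-1/10}$ for all $m$.*

**Proof.** For large $N$ we have $P_0\succeq I$, so Lemma 2 applies. Suppose $\mu=\mu_{j+1}$ and $\zeta\in K$ are both within a small distance $\delta$ of $z$. Let $p,h,n$ refer to $\mu$, and put $w_{j+1}=\operatorname{tr}\Delta_j>0$. Lemma 2 gives

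$$e\cdot[\Delta_j(\zeta-\mu)-g_j]\ge w_{j+1}(e\cdot n)\,n\cdot(\zeta-\mu)+e\cdot\nabla f(\mu)-e\cdot\varepsilon_j-C\delta-Cp^{3/4}b_j.$$

Here $e\cdot n\ge c$. By (13), $n\cdot(\zeta-\mu)\ge c|\zeta-\mu|^2-Ch$. By Lemma 2(ii) and $h\le\delta$, we have $w_{j+1}h\le C\delta+C\sqrt p\,b_j$.

These constants do not depend on $\delta$. We may therefore fix $\delta$ so small that $e\cdot\nabla f(\mu)$ exceeds the sum of the terms $C\delta$. Then

$$e\cdot[\Delta_j(\zeta-\mu_{j+1})-g_j]\ge c\,w_{j+1}|\zeta-\mu_{j+1}|^2-e\cdot\varepsilon_j-Cp_{j+1}^{3/4}b_j. \tag{18}$$

For the initial term, (17) and (13) give

$$e\cdot P_0(\zeta-\mu_0)\ge N\nu(z)\cdot(\zeta-z)-CN^{4/5}\ge cN|\zeta-z|^2-CN^{4/5}. \tag{19}$$

Put $y_0=z$, $w_0=N$, and $y_j=\mu_j$ for $j\ge1$. For large $N$ we have $N/2\le p_0\le dAN$. Hence $s_m=N+p_m-p_0$ is comparable to $p_m$. In particular, $s_{m+1}\le Cs_m$ and $m\le Cs_m$.

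Suppose $|\mu_j-z|\le\delta$ for all $j\le M$. For $1\le m\le M$, insert (18) and (19) into (6), with $\zeta=\mu_m$. By (12) and Lemma 2,

$$\sum_{j\le m}w_j|y_m-y_j|^2\le C\big(N^{4/5}+m^{4/5}+p_m^{3/4}\log^3p_m\big)\le Cs_m^{4/5}.$$

Lemma 1, with $\eta(s)=Cs^{-1/10}$, now gives

$$|y_l-y_k|\le Cs_k^{-1/10}\qquad(k\le l\le M). \tag{20}$$

Thus $|\mu_M-z|\le CN^{-1/10}$; for $M=0$ this follows from (17). By Lemma 2(i), the next step has length at most $CN^{-1/4}$. So $|\mu_{M+1}-z|\le\delta$ if $N_0$ is large. By induction, (20) holds for all $k\le l$. Since $s_k\to\infty$, the sequence $\mu_m$ is Cauchy. ∎

We now exhibit priors that satisfy (17). Write $\nu=\nu(z)$ and

$$T_t=t^{-1/2}(I-\nu\nu^T)+t^{-1}\nu\nu^T.$$

As $t\to\infty$, the indicator of $T_t^{-1}(K-z)$ converges almost everywhere to that of the paraboloid

$$\Pi=\{u+s\nu:\ u\perp\nu,\ s\ge\tfrac12\mathrm{II}(u,u)\},$$

where $\mathrm{II}$ is the second fundamental form at $z$. Consider any priors of the form

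$$\mathcal N(z+T_ta_t,\ T_tV_tT_t),\qquad a_t\to a,\quad V_t\to V\succ0. \tag{21}$$

Their mass on $K$ tends to $\mathcal N(a,V)(\Pi)>0$. Their means are $z+O(t^{-1/2})$, their covariances are $O(t^{-1})$, and their precisions are

$$\gamma_tt^2\nu\nu^T+O(t^{3/2}),\qquad \gamma_t=\nu^TV_t^{-1}\nu.$$

So for all large $t$ they satisfy (17) with $N=\gamma_tt^2(e\cdot\nu)$ and with $A$ independent of $t$. For fixed $A$ and $N$, (17) is an open condition on the prior.

**3. Proof of Theorem 1.** We first show that

$$\liminf_{m\to\infty}\operatorname{dist}(\mu_m,\partial K)>0\quad\Longrightarrow\quad\mu_m\to\hat\theta. \tag{22}$$

After finitely many steps are discarded, Lemma 2 applies with $h$ bounded below. Part (ii) gives $p_m\le C(m+1)+C\sqrt{p_m}\log^3p_m$, and hence $p_m\le C(m+1)$. Proposition 1 proves (22).

*Part (1).* Since $z$ is not exceptional, the unit vector $e$ in the direction of $\nu(z)+\nabla f(z)/|\nabla f(z)|$ satisfies the hypotheses of Lemma 3. Take (21) with $a_t=0$, $V_t=I$ and $t$ large. All nearby priors then have limits as close to $z$ as we wish. By (22), an interior limit must equal $\hat\theta$. Limits close enough to $z$ therefore lie on $\partial K$.

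*Part (2).* At an exceptional point the tangential gradient of $f$ vanishes. The hypothesis on $f$ thus makes the non-exceptional points dense in $\partial K$. By part (1), the closure of the set of limits contains $\partial K$. By (22), it is contained in $\partial K\cup\{\hat\theta\}$.

If $\hat\theta$ is interior, choose a prior with $Z_0>\max_{\partial K}L$. Every limit point $\mu$ of the means has $L(\mu)\ge Z_0$, so (22) applies. Thus $\hat\theta$ is also a limit.

Now let $d=1$ and $K=[a,b]$. By (4), $g_m=\tilde\pi_m(a)-\tilde\pi_m(b)-Ef'$. Fix $\epsilon>0$. If $m$ is large and $\mu_m\ge\hat\theta+\epsilon$, then $Ef'\ge\alpha\epsilon/2$, while $\tilde\pi_m(a)$ is arbitrarily small by (15). Hence $\mu_{m+1}<\mu_m$. The symmetric statement holds to the left of $\hat\theta$.

The steps tend to zero. So either the sequence eventually stays within $2\epsilon$ of $\hat\theta$, or it eventually moves monotonically towards $\hat\theta$ while staying at distance at least $\epsilon$. In the second case it stays away from both endpoints, which contradicts (22).

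*Part (3).* Let

$$\bar\mu_m=\frac{N\mu_0+mx}{N+m},$$

and let $M$ be the last index with $\operatorname{dist}(\bar\mu_M,\mathbb R^d\setminus K)\ge3N^{-1/5}$. This distance is concave on the segment $[\mu_0,z]$, positive at $\mu_0$ and zero at $z$. Hence, for large $N$, the same lower bound holds for all $m\le M$. Moreover $M\le CN$ and $|\bar\mu_M-z|\le CN^{-1/5}$.

Let $m\le M$, and suppose that $\mu_0,\dots,\mu_m$ are at distance at least $N^{-1/5}$ from $\partial K$. Here $\nabla f(\mu)+\nabla^2f(\mu)(\zeta-\mu)=\zeta-x$. So Lemma 2(ii) and (6) give

$$\|P_m-(N+m)I\|+(N+m)|\mu_m-\bar\mu_m|\le CN^{1/5}\sqrt{p_m}\log^3p_m. \tag{23}$$

Since $p_m\ge N$, the right side is $o(p_m)$ as $N\to\infty$, uniformly in $m$. Hence $p_m\le CN$, and the right side is at most $N^{3/4}$ for large $N$. Thus $|\mu_m-\bar\mu_m|\le N^{-1/4}$. The next step is $O(N^{-1/2})$, so $\mu_{m+1}$ is also at distance at least $N^{-1/5}$ from $\partial K$. By induction these bounds hold up to $m=M$.

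It follows that $\pi_M$ satisfies (17) with $e=\nu(z)$, with $N+M$ in place of $N$, and with $A$ independent of $N$. The vector $z-x$ is a positive multiple of $\mu_0-z$, so $e\cdot\nabla f(z)=\nu(z)\cdot(z-x)>0$. Lemma 3, started from $\pi_M$, completes the proof. ∎

**4. Proof of Theorem 2.** Take $f(\theta)=\frac12|\theta-\theta^*|^2$ and $\varepsilon_m=X_m-\theta^*$. The hypothesis says that $z$ is not exceptional, so $e$ can be chosen as in part (1) above. By the normal tail bound and the Borel–Cantelli lemma, the probability of (12) tends to 1 as $A\to\infty$. Choosing first $A$ and then $t$ large in (21), and applying Lemma 3, proves part (2).

For part (1), fix any prior and suppose $X_0=-t\nu(z)$. The first posterior is proportional to

$$G(\theta)\,e^{-t\nu(z)\cdot(\theta-z)}\,1_K(\theta),$$

where $G$ is positive, continuous and independent of $t$. Substitute $\theta=z+T_t(u+s\nu)$ with $u\perp\nu$. The displayed function converges almost everywhere to $G(z)e^{-s}1_\Pi$. By (13), it is bounded by $Ce^{-s}1\{s\ge c|u|^2\}$.

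By dominated convergence, the mean of $u+s\nu$ converges, and its covariance converges to a positive definite matrix. So $\pi_1$ has the form (21).

Choose $A$ large enough for (21) and for (12) to have positive probability, and then fix $t$ large. By continuity, $\pi_1$ satisfies (17) for all $X_0$ in a neighbourhood of $-t\nu(z)$. This event has positive probability. It is independent of the event that the later errors $\varepsilon_1,\varepsilon_2,\dots$, reindexed from zero, satisfy (12). On the intersection, Lemma 3 applied from $\pi_1$ proves part (1).

Finally, suppose every boundary point is curved. If all of them were exceptional, $|z-\theta^*|^2$ would be constant on the connected surface $\partial K$, and $K$ would be a ball centred at $\theta^*$. Otherwise choose a non-exceptional point $z$. Then $z\ne\theta^*$, and part (1) with $\epsilon<|z-\theta^*|$ gives inconsistency. ∎
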